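# The Weisfeiler–Leman Bound for Global-Attention MILP Encoders from Equivariance and One Matrix Row

Claude

*Autonomous unpublished manuscript*

## Abstract

Jahin, Knoblock, and Pujara (2026) proved that hierarchical graph transformers for mixed-integer linear programs (MILPs) give equal embeddings to instances that the one-dimensional Weisfeiler–Leman (1-WL) test does not separate. Their argument has five component lemmas and cites the known bound for message passing. We give a self-contained proof by one induction with no case distinction. Each operation of the encoder ignores node names, and its output at a node reads at most that node's row of the weight matrix. Given two nodes of equal color, we rename one instance so that the operation receives the same input at both. No attention formula is analyzed and no auxiliary refinement test is introduced. The proof covers all weights, depths, and pooling operators, with or without virtual global nodes.

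## 1. Introduction

Learned MILP encoders operate on the bipartite graph of constraints and variables (Gasse et al., 2019). Recent designs add global self-attention, cross-attention, and virtual nodes to message passing (Wu et al., 2023; Yuan et al., 2025). Message passing is bounded by 1-WL (Xu et al., 2019; Morris et al., 2019), and 1-WL cannot always distinguish a feasible MILP from an infeasible one (Chen et al., 2023). Jahin et al. (2026) showed that the added components leave this bound in place.

The existing arguments for such bounds begin by expressing each layer through multiset aggregation. They then treat the components separately, or pass through a second refinement test that must itself be compared with 1-WL. This leads to our question: *can the bound be read directly from the permutation equivariance of the layers?* It can, provided that a different permutation is chosen for each node.

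Our contributions are: **(1)** We prove the theorem of Jahin et al. in full, using no external result. The induction step consists of one renaming and one line of equalities (Section 4). **(2)** We reduce the analysis of the architecture to locating the weight matrix in its formulas. The same check handles pooling and virtual nodes (Appendix A). **(3)** We show that neither of the two properties used in the proof can be dropped (Section 5).

## 2. Related Work

**Message passing and color refinement.** The induction showing that equal colors force equal states is due to Xu et al. (2019) and Morris et al. (2019). Chen et al. (2023) use it for weighted MILP graphs. We keep this induction hypothesis. Jahin et al. (2026) cite these results for their message-passing branch. They add lemmas for self-attention, cross-attention, fusion and pooling, and virtual nodes.

**Global readout.** Barceló et al. (2020) study networks whose layers also aggregate over all nodes. Such networks are bounded by a refinement that counts non-neighbors as well as neighbors (Grohe, 2021; Kuusisto and Lutz, 2026). A second induction shows that this refinement separates the same graphs as ordinary color refinement (Grohe, 2021, Proposition V.4). This is the closest earlier argument, and we borrow its observation that the color histogram and the neighbors' colors determine the non-neighbors' colors. Choosing a new bijection at each move is the idea behind the bijective games of Hella (1996). We apply that bijection to the input of the layer itself, which removes both the intermediate refinement and the rewriting of layers as aggregations.

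**Graph transformers.** Zhu et al. (2023) bound transformers by their SEG-WL test (their Theorem 1). They then prove that its adjacency version is equivalent to 1-WL (their Theorem 4), and handle virtual nodes by generalizing the first theorem. De Schouwer et al. (2026) extend this approach to GraphGPS with edge features. Akbiyik et al. (2023) show from the attention formula that self-attention does not refine color classes. The layers we allow are essentially those of the SEG-WL framework, with edge weights as the relative encoding. Our contribution is the shorter proof, and we do not claim this class of layers as new.

## 3. Background and Setup

We recall the instances, the test, and the encoder of Jahin et al. (2026). Arithmetic is exact throughout.

**MILPs as weighted graphs.** Each constraint and each variable is a node, and each nonzero coefficient is a weighted edge.

**Definition 1 (Feature-labeled bipartite MILP).** An instance $M=(C,V,A,f_C,f_V)$ consists of disjoint, finite, nonempty sets $C$ and $V$, a matrix $A\in\mathbb R^{C\times V}$, and features $f_C:C\to\mathbb R^{d_c}$ and $f_V:V\to\mathbb R^{d_v}$.

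We write $f(u)$ for the feature of $u$ together with its side. In Jahin et al. the dimensions $d_c=1$ and $d_v=9$ already identify the side. The *weight matrix* of $M$, indexed by $C\cup V$, is
$$
B=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.
$$
We write $w\sim u$ if $B_{uw}\ne0$. No node is its own neighbor.

**Color refinement.** With one injective map $\operatorname{HASH}$ shared by all instances, the colors are
$$
\chi^{(0)}(u)=f(u),\qquad
\chi^{(t+1)}(u)=\operatorname{HASH}\Big(\chi^{(t)}(u),\ \{\!\!\{(\chi^{(t)}(w),B_{uw}):w\sim u\}\!\!\}\Big),
$$
where double braces denote a multiset.

**Definition 2 (1-WL equivalence).** We write $M_1\equiv_{\mathrm{1WL}}M_2$ if, for every $t\ge0$, each round-$t$ color occurs equally often in $M_1$ and $M_2$.

**The hierarchical encoder.** The encoder $\Phi_\theta$ has six stages: *(i)* a linear projection of the features on each side; *(ii)* normalized linear self-attention within each side; *(iii)* cross-attention between the sides, combined with an edge-weighted message; *(iv)* a parallel message-passing branch; *(v)* a convex combination of the two branches at each node; and *(vi)* mean, sum, or max pooling. Layers may be stacked to any depth. Appendix A gives the formulas.

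In the *augmented* version, each side first receives a virtual node. Its feature is the mean feature of that side, and it is joined with a fixed weight to every node of the other side.

## 4. The 1-WL Bound Follows from Equivariance

This section proves the main theorem of Jahin et al. (2026).

**Theorem 3 (1-WL bound for the hierarchical encoder).** If $M_1\equiv_{\mathrm{1WL}}M_2$, then
$$
\Phi_\theta(M_1)=\Phi_\theta(M_2)
$$
for all weights $\theta$ and each of the three pooling operators. The same equality holds when both instances are augmented with virtual nodes.

**Proof strategy.** The instances need not be isomorphic, so in general no renaming of nodes makes their weight matrices equal. A renaming can, however, make *one row* equal while matching the colors of all nodes. One row is all that an operation reads when it computes its output at one node.

A *state* $x$ assigns to each node a list of values, beginning with its feature. A *step* $S$ maps a weight matrix $B$ and a state $x$ to a new state $S(B,x)$. A bijection $\pi$ renames nodes by $(\pi x)(\pi u)=x(u)$ and $(\pi B)_{\pi u,\pi w}=B_{uw}$.

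**Definition 4 (Row-local step).** A step $S$ is *row-local* if it satisfies the following two conditions.

- **(E)** It is equivariant: $S(\pi B,\pi x)=\pi S(B,x)$ for every renaming $\pi$.
- **(R)** The value $S(B,x)(u)$ depends on $B$ only through row $u$.

Condition (R) places no restriction on how the step uses the states of other nodes, so it permits global attention.

We need one fact about the architecture (Lemma 5, Appendix A). With or without virtual nodes, the encoder is a fixed finite sequence of row-local steps on the original instance, and the last step writes the embedding at every node. The reason is that $B$ occurs only in the edge message of stage (iii) and the neighbor aggregation of stage (iv), and both read a single row.

**Proof of Theorem 3.** Let $B,B'$ be the weight matrices of $M_1,M_2$, and let $x_t,x'_t$ be their states after $t$ of the $T$ steps. We show by induction on $t$ that, for all nodes $u$ of $M_1$ and $u'$ of $M_2$,
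$$
\chi^{(t)}(u)=\chi^{(t)}(u')\quad\Longrightarrow\quad x_t(u)=x'_t(u').\tag{1}
$$
For $t=0$, both equalities say that the features agree.

Assume (1) for $t$, and let $\chi^{(t+1)}(u)=\chi^{(t+1)}(u')$. Since $\operatorname{HASH}$ is injective, we can pair $u'$ with $u$, and the neighbors of $u'$ with those of $u$, preserving round-$t$ colors and the weights of the edges to these neighbors. Since the round-$t$ histograms agree, the remaining nodes can also be paired by color. Let $\pi$ send each node of $M_2$ to its partner.

Then $\pi x'_t=x_t$ by (1). Moreover, $\pi B'$ and $B$ have the same row $u$: paired neighbors have equal weights, and all other entries are zero. The next step $S$ therefore gives
$$
x'_{t+1}(u')=S(B',x'_t)(u')\overset{\text{(E)}}{=}S(\pi B',x_t)(u)\overset{\text{(R)}}{=}S(B,x_t)(u)=x_{t+1}(u).
$$
This proves (1).

Finally, take any $u$ in $M_1$ and a node $u'$ of the same round-$T$ color in $M_2$. The lists $x_T(u)$ and $x'_T(u')$ are equal, and their last entries are $\Phi_\theta(M_1)$ and $\Phi_\theta(M_2)$. $\square$

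The proof applies unchanged to any sequence of row-local steps. Examples include softmax and multi-head attention, attention masked or biased by edge weights, and top-$k$ attention whose ties are resolved without reference to node names.

## 5. Discussion

Taking the fusion weight $\alpha=1$ in Theorem 3 gives the classical bound for the message-passing branch, so every self-contained proof must establish that bound. Our proof obtains the whole theorem from the one induction normally spent on this special case. Attention requires no further argument, and we never show that refinement stabilizes or that augmentation preserves 1-WL equivalence.

Neither condition of Definition 4 can be dropped. Consider the cycle $C_8$ and two disjoint copies of $C_4$, with unit weights and the same constant feature on corresponding sides. These instances are 1-WL equivalent.

- The step that writes $(B^4)_{uu}$ at $u$ satisfies (E) but not (R). It gives $6$ throughout the first instance and $8$ throughout the second. Up to a factor of $16$, these are the return probabilities that Jahin et al. use to separate the pair.
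- The step that writes each node's index satisfies (R) but not (E). Four rounds of taking the minimum over each node and its neighbors then leave one distinct value in the first instance and two in the second.

The same pair shows why the induction carries (1), rather than equality of state multisets alone. In each instance, put $1$ on two constraints that share a variable and $0$ on the other two. The input multisets agree, but the edge messages at the variables are $2,1,1,0$ in the first instance and $2,2,0,0$ in the second. The cross-attention lemma of Jahin et al. implicitly uses that states are determined by colors, and (1) supplies this fact.

## 6. Conclusion

The 1-WL bound for hierarchical MILP encoders rests on two properties of their operations: equivariance, and dependence on a single row of the weight matrix. One renaming for each pair of equally colored nodes turns these properties into the theorem.

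## Appendix A. Lemma and Detailed Proof

**Encoder operations.** Stage (i) sets $\tilde C_0=W_cf_C$ and $\tilde V_0=W_vf_V$. For a query side $Q$ and a source side $X$, linear attention is
$$
\operatorname{LinAttn}(Q,X)_i=\frac{v_i+N^{-1}\sum_{\ell}\langle\tilde q_i,\tilde k_\ell\rangle\,v_\ell}{1+N^{-1}\sum_{\ell}\langle\tilde q_i,\tilde k_\ell\rangle}.
$$
Here $\ell$ ranges over the source side and $N$ is a node count. The vectors $q,k,v$ are linear images of the node vectors, and the tildes on $q$ and $k$ denote division by the Frobenius norm of the query or key matrix. As in the self-attention lemma of Jahin et al., $v_i$ is the value at the query node itself. Any fixed convention for zero denominators may be used.

Stage (ii) applies this operation within each side, giving $\tilde C_1$ and $\tilde V_1$. Stage (iii) computes
$$
\tilde V_2=W_o\big[\operatorname{LinAttn}(\tilde V_1,\tilde C_1);\ A^\top\tilde C_1\big],\tag{2}
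$$
and likewise with the sides exchanged. Stage (iv) consists of updates, on one or both sides, of the form
$$
y(u)\leftarrow\phi\Big(y(u),\ \sum_{w\sim u}\psi\big(y(u),y(w),B_{uw}\big)\Big).\tag{3}
$$
The maps $\phi,\psi$ are arbitrary and may depend on the side and the layer. Any order-independent aggregator may replace the sum. Stage (v) forms $\alpha y(u)+(1-\alpha)y_2(u)$, where $y_2$ is the output of stage (iii). Stage (vi) pools these vectors.

**Lemma 5 (The encoder is a sequence of row-local steps).** With or without virtual nodes, $\Phi_\theta(M)$ is computed on the nodes of $M$, starting from $x_0=f$, by a finite sequence of row-local steps that does not depend on $M$. The last step appends $\Phi_\theta(M)$ to every node's list.

**Proof.** Run the operations one after another, each appending its result to the nodes' lists. An operation on one side appends $0$ on the other side, and pooling appends the pooled vector everywhere. No operation refers to the names or the order of the nodes, so (E) holds. The weight matrix occurs only in (3) and in the edge message of (2), whose value at $u$ has the form $\sum_w B_{uw}y(w)$. Both read only row $u$, so (R) holds.

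For the augmented encoder, let every original node also keep copies of the two virtual nodes' lists. These start as feature means, which one equivariant step computes without reading $B$. A node $u$ can then evaluate each operation at itself and at both virtual nodes. Indeed, all lists are available to it, its augmented row is row $u$ of $B$ plus two entries fixed by its side, and the virtual nodes' rows are fixed by the sides alone. This gives (R). Condition (E) holds because a renaming of the original nodes extends to the augmented instance by fixing the virtual nodes. $\square$
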